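\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\last}{\operatorname{last}}
\newcommand{\prox}{\operatorname{prox}}

\begin{document}

\title{Exact worst-case rates of random coordinate descent with dependent sampling for nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study random coordinate descent for composite nonconvex problems when the blocks are not sampled independently. We assume only that each partial gradient is Lipschitz continuous in its own block. The worst-case behavior of an arbitrary sampling rule turns out to be governed by one sum $\Pi_k$. Its $l$th term is the smallest conditional probability, given the past, of a block other than the one just updated. The best value of the optimality measure tends to zero uniformly over the problem class if and only if this sum diverges almost surely. When its terms are nonrandom, the worst-case rate lies between $2/(\Pi_k+1)$ and $2/\Pi_k$ times the initial gap, and the lower bound holds for quadratic programs over a box. Further, when the coupling between the $N$ blocks is bounded, we determine the rate of sampling without replacement. For random permutations it is of order $N^{5/3}/k$, against $N/k$ for independent sampling, even on smooth unconstrained problems.
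\end{abstract}

\section{Introduction}

A coordinate descent method changes one block of variables per iteration, so a rule for choosing that block is part of its definition. The basic complexity results assume independent draws \cite{Nes12,RT}. Implementations often do something else: they sweep through a fresh random permutation, or follow a token that moves over a network. For convex problems the effect of the rule has been studied in detail. With $N$ coordinates, the cyclic order can be $N^2$ times slower than independent sampling \cite{SY}. Random permutations repair the known bad examples \cite{LW}, and Li and Sun \cite{LS} recently proved that they match independent sampling on the class of smooth strongly convex functions.

For nonconvex problems the order has been known to matter since the examples of Powell \cite{Pow}. Patrascu and Necoara \cite{PN} proved that independent uniform sampling reduces a squared optimality measure at the rate $2N\Delta/(k+1)$, where $\Delta$ is the initial gap. Their result uses only the Lipschitz constant of each partial gradient in its own block. Without convexity this is a very weak hypothesis, because an arbitrarily large bilinear term between two blocks leaves these constants unchanged. The analyses of cyclic, shuffled and Markov rules in \cite{CSWD,DL,SSXY,XY} all need a further constant that controls such terms. There are also convergence results for rules whose conditional probabilities stay bounded away from zero \cite{LTP}, and a recurrence criterion for vanishing residuals in a related proximal framework \cite{Rec}. We are not aware of a result that identifies the worst-case rate of a general rule.

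In this paper we ask how much independence the theorem of \cite{PN} really needs. Which sampling rules have a guarantee under the same hypothesis, and what is that guarantee? We answer this for every rule, including the leading constant. We then ask how much random permutations recover when the coupling between blocks is bounded. In that setting the bound of \cite{CSWD} for a sweep specializes to order $N^3/k$, and using only the first step of each sweep gives order $N^2/k$. Neither is the true rate, and the rate $N/k$ suggested by \cite{LS} is false.

\medskip
\noindent\textbf{Contribution}. Our results are the following.
\begin{enumerate}
\item[(a)] We attach to each sampling rule a sum $\Pi_k$ of conditional probabilities. A guarantee that tends to zero exists if and only if $\Pi_k\to\infty$ almost surely. For rules with nonrandom terms, the worst-case rate lies between $2\Delta/(\Pi_k+1)$ and $2\Delta/\Pi_k$ (Theorems \ref{th:upper}--\ref{th:general}).
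\item[(b)] It follows that the bound of \cite{PN} is asymptotically exact and that random permutations lose a factor of about $N/2$. Sampling uniformly among all blocks but the last one is asymptotically optimal, while excluding the last two leaves no guarantee (Section \ref{sec:rules}).
\item[(c)] When the cross Lipschitz constants are at most $\Lambda$ times the block constants, we find the rate of sampling without replacement for every batch size, up to an absolute factor. For random permutations it is $\min\{N^{5/3}\Lambda^{2/3},N^2\}\Delta/k$ (Theorems \ref{th:batch} and \ref{th:batchlower}).
\end{enumerate}

\noindent\textbf{Content}. Section 2 treats arbitrary sampling rules under the hypothesis of \cite{PN}. Section 3 treats sampling without replacement under bounded coupling. Section 4 evaluates the results on common rules.

\medskip
\noindent\textbf{Notation}. As in \cite{PN}, we write $n=\sum_{i=1}^N n_i$ and $I_n=[U_1\dots U_N]$ with $U_i\in\mathbb{R}^{n\times n_i}$. We put $x_i=U_i^Tx$, $\nabla_if=U_i^T\nabla f$ and $\nabla^2_{ij}f=U_i^T\nabla^2f\,U_j$. Norms are Euclidean or spectral, and $[N]=\{1,\dots,N\}$. The vector $\mathbf{1}_T\in\mathbb{R}^N$ is the indicator of $T\subseteq[N]$. Throughout, $N\ge3$.

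\section{Composite minimization with an arbitrary sampling rule}

In this section we run the 1-random coordinate descent method of \cite{PN} with an arbitrary random sequence of indices. We first prove a convergence estimate and then show that it cannot be improved for any rule.

\subsection{Problem formulation}

We consider the problem
\begin{equation}\label{model}
F^*=\inf_{x\in\mathbb{R}^n}F(x),\qquad F(x)=f(x)+h(x),
\end{equation}
with $F^*$ finite, under the following assumption.

\begin{assumption}\label{as1}
(i) The function $f$ is differentiable and there are $L_i>0$ with
\[
\norm{\nabla_if(x+U_is)-\nabla_if(x)}\le L_i\norm{s}\qquad\forall x\in\mathbb{R}^n,\ s\in\mathbb{R}^{n_i},\ i\in[N].
\]
(ii) We have $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is proper, closed and convex.
\end{assumption}

The block directions and the optimality measure of \cite{PN} are
\[
d_i(x)=\arg\min_{s}\ \langle\nabla_if(x),s\rangle+\frac{L_i}{2}\norm{s}^2+h_i(x_i+s),\qquad
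M_1(x)^2=\sum_{i=1}^NL_i\norm{d_i(x)}^2.
\]
The measure vanishes exactly at the stationary points of \eqref{model}. The change of variables $x_i\mapsto\sqrt{L_i}\,x_i$ preserves $M_1$ and the algorithm below. We therefore take $L_i=1$ from now on, so that
\[
d_i(x)=\prox_{h_i}\big(x_i-\nabla_if(x)\big)-x_i.
\]
In particular, $M_1(x)=\norm{\nabla f(x)}$ when $h=0$.

\subsection{A random coordinate descent algorithm with dependent indices}

A \emph{sampling rule} is the law of a random sequence $i_0,i_1,\dots$ in $[N]$, fixed independently of $F$. We regard the history $\xi^{k-1}=i_0\dots i_{k-1}$ as a word, with $\xi^{-1}$ empty. Given $x^0\in\operatorname{dom}h$, the method iterates as follows for $k\ge0$.
\[
\boxed{\begin{aligned}
&\textbf{Algorithm (G-RCD)}\\
&1.\ \text{Draw } i_k \text{ with the probabilities } p_i^k=\Pr(i_k=i\mid\xi^{k-1})\\
&2.\ \text{Set } x^{k+1}=x^k+U_{i_k}d_{i_k}(x^k)
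\end{aligned}}
\]
We write $\Delta=F(x^0)-F^*$ and $t_k=\norm{x^{k+1}-x^k}$. The quantities that decide the rate are the \emph{exposure} $\pi_k$ and its partial sums,
\begin{equation}\label{exposure}
\pi_k=\min_{i\ne i_{k-1}}p_i^k,\qquad \Pi_k=\sum_{l=0}^k\pi_l.
\end{equation}
For $k=0$ the minimum is over all blocks. Both quantities are determined by $\xi^{k-1}$, and $\pi_k\le1/(N-1)\le1/2$.

We measure a rule by
\[
R(k)=\sup\ \frac1\Delta\min_{0\le l\le k}E\big[M_1(x^l)^2\big],\qquad
\underline R(k)=\sup\ \frac1\Delta E\Big[\min_{0\le l\le k}M_1(x^l)^2\Big].
\]
The suprema run over all block sizes, all problems satisfying Assumption \ref{as1}, and all starting points with $\Delta>0$. Leaving the dimension free is customary for lower bounds on stationarity \cite{CDHS}. Clearly $\underline R(k)\le R(k)$. The result of \cite{PN} says that $R(k)\le2N/(k+1)$ for independent uniform sampling.

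\subsection{Convergence of Algorithm (G-RCD)}

The block just updated is left out of \eqref{exposure} because its residual is paid for by the previous step. The next lemma makes this precise. It is a block proximal form of the refined descent inequality used in exact analyses of the gradient method, see e.g.\ \cite{AKZ}.

\begin{lemma}\label{lem:descent}
Let Assumption \ref{as1} hold, $x\in\operatorname{dom}h$ and $x^+=x+U_id_i(x)$. Then
\[
F(x^+)\le F(x)-\tfrac12\norm{d_i(x)}^2-\tfrac14\norm{d_i(x^+)}^2,\qquad \norm{d_i(x^+)}\le2\norm{d_i(x)}.
\]
\end{lemma}

\begin{proof}
Put $d=d_i(x)$ and $g(s)=\frac12\norm{s}^2-f(x+U_is)$. The function $g$ is convex and its gradient is $2$-Lipschitz. Let
\[
w=\nabla g(d)-\nabla g(0)=d-\nabla_if(x^+)+\nabla_if(x),
\]
so that $\norm{w}\le2\norm{d}$. By \cite[Theorem 2.1.5]{Nes04} we have $g(d)\ge g(0)+\langle\nabla g(0),d\rangle+\frac14\norm{w}^2$, that is,
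\[
f(x^+)\le f(x)+\langle\nabla_if(x),d\rangle+\tfrac12\norm{d}^2-\tfrac14\norm{w}^2.
\]
Since $-\nabla_if(x)-d\in\partial h_i(x_i^+)$, we also have $h(x^+)\le h(x)-\langle\nabla_if(x)+d,d\rangle$. Adding the two inequalities gives $F(x^+)\le F(x)-\frac12\norm{d}^2-\frac14\norm{w}^2$. Finally,
\[
d_i(x^+)=\prox_{h_i}\big(x_i^+-\nabla_if(x^+)\big)-\prox_{h_i}\big(x_i-\nabla_if(x)\big).
\]
The proximal map is nonexpansive, so $\norm{d_i(x^+)}\le\norm{w}$.
\end{proof}

In particular, $F(x^k)$ is nonincreasing and $\norm{d_i(x^k)}^2\le2\Delta$ for every $i$. Hence $M_1(x^k)^2\le2N\Delta$ for all $k$.

\begin{theorem}\label{th:upper}
Under Assumption \ref{as1}, Algorithm (G-RCD) with any sampling rule satisfies
\begin{equation}\label{main}
\sum_{k=0}^\infty E\big[\pi_kM_1(x^k)^2\big]\le2\Delta.
\end{equation}
Consequently, almost surely, $\liminf_kM_1(x^k)=0$ if $\Pi_k\to\infty$, and $M_1(x^k)\to0$ if $\liminf_k\pi_k>0$.
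\end{theorem}

\begin{proof}
Let $\rho_0=0$ and $\rho_k=\norm{d_{i_{k-1}}(x^k)}$ for $k\ge1$. By \eqref{exposure} and $\pi_k\le1/2$,
\[
\pi_kM_1(x^k)^2\le\sum_{i}p_i^k\norm{d_i(x^k)}^2+\tfrac12\rho_k^2=E[t_k^2\mid\xi^{k-1}]+\tfrac12\rho_k^2.
\]
Summing Lemma \ref{lem:descent} along the iterations gives $\sum_k(t_k^2+\frac12\rho_{k+1}^2)\le2\Delta$, and \eqref{main} follows. Thus $\sum_k\pi_kM_1(x^k)^2$ is almost surely finite, which gives the last two claims.
\end{proof}

\subsection{Exact worst-case rate of Algorithm (G-RCD)}

We now show that \eqref{main} is sharp for every rule. The idea is to build an objective that records the history in very small variables and keeps a large residual in the least likely block. If another block is drawn, its tiny step erases this residual and creates a new one elsewhere. The objective then decreases appreciably only when the least likely block is drawn.

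Fix $k\ge1$. Let $\Omega$ be the set of words over $[N]$ of length at most $k$, including the empty word $\emptyset$. We write $\alpha\preceq\omega$ if $\alpha$ is a prefix of $\omega$, and $\alpha\prec\omega$ if it is a proper prefix. A nonempty word $\omega$ has a last letter $\last(\omega)$ and a parent $\omega^-$, obtained by deleting that letter. Distinct words with the same parent are \emph{siblings}.

\begin{lemma}\label{lem:qp}
For each $\omega\in\Omega$ let a block $j(\omega)$ and a number $\gamma_\omega\ge0$ be given, with $j(\omega)\ne\last(\omega)$ when $\omega\ne\emptyset$. Suppose that
\begin{equation}\label{budget}
\gamma_\omega^2+\sum_{\alpha:\ \alpha j(\alpha)\preceq\omega}\gamma_\alpha^2\le2\qquad\forall\omega\in\Omega.
\end{equation}
Then for each $\delta>0$ there are a quadratic $f$ and the indicator $h$ of a box, satisfying Assumption \ref{as1} with $L_i=1$, such that for $x^0=0$ we have $0<\Delta\le1+\delta$ and
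\[
M_1(x^l)\ge\gamma_{\xi^{l-1}}\qquad\text{for all } l\le k\text{ and all index sequences}.
\]
\end{lemma}

\begin{proof}
\emph{The problem.} Let $\tau_l=2^{-l}\tau$, where $0<\tau\le1$ and $\tau^2|\Omega|\le\delta$. For each nonempty $\omega$ we place a variable $y_\omega\in[0,\tau_{|\omega|}]$ in block $\last(\omega)$. We put $\beta_\omega=y_\omega/\tau_{|\omega|}$ and $\beta_\emptyset=1$. For each $\omega\in\Omega$ we place a variable $v_\omega\in[0,2]$ in block $j(\omega)$. Define
\begin{align*}
D&=\sum_{\omega\ne\emptyset}\tau_{|\omega|}^2\,\beta_{\omega^-}\beta_\omega,\\
C&=\sum_{\{\omega,\omega'\}\text{ siblings}}\beta_\omega\beta_{\omega'}+\sum_{\substack{\emptyset\ne\alpha\prec\omega\\ \last(\alpha)\ne\last(\omega)}}\beta_\omega(1-\beta_\alpha),\\
A_\omega&=\beta_\omega-\sum_{\substack{i\ne j(\omega)\\ \omega i\in\Omega}}\beta_{\omega i}-\sum_{\substack{\emptyset\ne\alpha\prec\omega\\ \last(\alpha)=\last(\omega)}}(1-\beta_\alpha).
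\end{align*}
The second sum in $C$ runs over pairs $(\alpha,\omega)$. It is a standard quadratic penalty for logical implications. With $K=1+\sum_\omega\gamma_\omega^2$, we set
\[
f=-D+KC+\sum_{\omega\in\Omega}\Big(\tfrac12v_\omega^2-\gamma_\omega v_\omega A_\omega\Big).
\]

\emph{The block constants.} Every product in $C$ and in $v_\omega A_\omega$ joins variables from different blocks. So $\nabla^2_{ii}f$ is the direct sum of an identity matrix, for the variables $v$, and a matrix coming from $-D$. The latter has entries $-1/2$ linking $y_{\omega^-}$ and $y_\omega$ when the two words end in the same letter. Each of its rows has at most two nonzero entries. Hence $\norm{\nabla^2_{ii}f}\le1$.

\emph{The initial gap.} We have $f(0)=0$ and $D\le\delta$ on the box, so it suffices to prove $f+D\ge-1$. This function is affine in each $\beta_\omega$ separately, so we may assume that all $\beta_\omega\in\{0,1\}$. Then $C$ is a nonnegative integer and each $A_\omega$ is an integer not exceeding $1$. Minimizing over $v\ge0$ gives
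\[
f+D\ge KC-\tfrac12\sum_{\omega\in G}\gamma_\omega^2,\qquad G=\{\omega:A_\omega=1\}.
\]
The right side is nonnegative if $C\ge1$ or $G$ is empty. Suppose that $C=0$ and $G$ is nonempty.

If $\omega\in G$, then $\beta_\alpha=1$ for every $\alpha\preceq\omega$. For prefixes ending in $\last(\omega)$ this follows from $A_\omega=1$, and for the others from $C=0$. No two siblings both have $\beta=1$, so all words of $G$ are prefixes of its longest word $\omega$. If $\alpha\in G$ and $\alpha i\preceq\omega$, then $\beta_{\alpha i}=1$, and $A_\alpha=1$ forces $i=j(\alpha)$. Now \eqref{budget} gives $f+D\ge-1$.

\emph{The iterates.} For $\omega\in\Omega$ let $x^\omega$ be the point with
\[
\beta_\alpha=\begin{cases}1&\text{if }\alpha\preceq\omega,\\0&\text{otherwise,}\end{cases}\qquad
v_\alpha=\begin{cases}\gamma_\alpha&\text{if }\alpha j(\alpha)\preceq\omega,\\0&\text{otherwise.}\end{cases}
\]
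Thus $x^\emptyset=0$. We claim that the projection of $x^\omega-\nabla f(x^\omega)$ on the box differs from $x^\omega$ only as follows. The variable $v_\omega$ becomes $\gamma_\omega$, and if $|\omega|<k$, each $\beta_{\omega i}$ becomes $1$.

The new value of $v_\alpha$ is the projection of $\gamma_\alpha A_\alpha$ on $[0,2]$. At $x^\omega$ we have $A_\alpha=1$ if $\alpha=\omega$ or $\alpha j(\alpha)\preceq\omega$, and $A_\alpha\le0$ otherwise. This proves the claim for the variables $v$.

For nonempty $\alpha$, direct differentiation gives
\begin{align*}
\frac{\partial f}{\partial\beta_\alpha}={}&-\tau_{|\alpha|}^2\beta_{\alpha^-}+K\sum_{\alpha'\text{ sibling of }\alpha}\beta_{\alpha'}+K\sum_{\substack{\emptyset\ne\alpha'\prec\alpha\\ \last(\alpha')\ne\last(\alpha)}}(1-\beta_{\alpha'})\\
&+\gamma_{\alpha^-}v_{\alpha^-}\,1_{\{\last(\alpha)\ne j(\alpha^-)\}}-S_\alpha.
\end{align*}
Here $S_\alpha$ is a nonnegative combination of the $\beta_{\alpha'}$ with $\alpha'\succ\alpha$ and the $v_{\alpha'}$ with $\alpha'\succeq\alpha$. At $x^\omega$ it vanishes unless $\alpha\preceq\omega$. There are three cases.
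\begin{itemize}
\item If $\alpha\preceq\omega$, the second, third and fourth terms vanish. The derivative is nonpositive and $y_\alpha$ stays at its upper bound.
\item If $\alpha^-=\omega$, only the first term remains. Then $\partial f/\partial y_\alpha=-\tau_{|\alpha|}$ and $y_\alpha$ moves from $0$ to its upper bound.
\item Otherwise $S_\alpha=0$, and either $\beta_{\alpha^-}=0$ or a sibling of $\alpha$ has $\beta=1$. Since $K\ge\tau^2$, the derivative is nonnegative and $y_\alpha$ stays at $0$.
\end{itemize}
This proves the claim. It shows that updating block $i$ takes $x^\omega$ to $x^{\omega i}$, and that $M_1(x^\omega)\ge\gamma_\omega$. The first step is nonzero, so $\Delta>0$.
\end{proof}

In the next two proofs, $j(\omega)$ is a block that attains the minimum in \eqref{exposure} after the history $\omega$. For histories of probability zero it is any block other than $\last(\omega)$. We call step $l$ a \emph{hit} if $i_l=j(\xi^{l-1})$. Given the past, a hit has probability exactly $\pi_l$.

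\begin{theorem}\label{th:exact}
If the exposures $\pi_0,\dots,\pi_k$ of a sampling rule are nonrandom and $k\ge1$, then
\[
\frac{2}{\Pi_k+1}\le R(k)\le\frac{2}{\Pi_k}.
\]
The lower bound holds already for quadratic programs over a box.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{main}. For the lower bound, let $\sigma_l=1+\pi_l+\dots+\pi_k$ and define recursively
\[
c_\emptyset=1,\qquad \gamma_\omega^2=\frac{2c_\omega}{\sigma_{|\omega|}},\qquad c_{\omega i}=c_\omega-\tfrac12\gamma_\omega^2\,1_{\{i=j(\omega)\}}.
\]
Since $\sigma_l\ge1$, we have $0\le\frac12\gamma_\omega^2\le c_\omega$ by induction. The left side of \eqref{budget} equals $\gamma_\omega^2+2(1-c_\omega)$, so \eqref{budget} holds. Moreover, for $l<k$,
\[
E[c_{\xi^l}\mid\xi^{l-1}]=c_{\xi^{l-1}}\Big(1-\frac{\pi_l}{\sigma_l}\Big)=c_{\xi^{l-1}}\frac{\sigma_{l+1}}{\sigma_l}.
\]
Hence $E[\gamma_{\xi^{l-1}}^2]=2/\sigma_0=2/(\Pi_k+1)$ for every $l\le k$. We apply Lemma \ref{lem:qp} and let $\delta\to0$.
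\end{proof}

The next theorem covers random exposures. Its lower bound applies even to the best iterate of each run.

\begin{theorem}\label{th:general}
For every sampling rule, every $k\ge1$, every $B>0$ and every integer $J>B$,
\begin{equation}\label{twosided}
\frac2J\Big(\Pr(\Pi_k\le B)-\frac{B}{(J-B)^2}\Big)\le\underline R(k)\le\frac2B+2N\Pr(\Pi_k<B).
\end{equation}
In particular, the following statements hold.
\begin{enumerate}
\item[(i)] We have $\underline R(k)\to0$ if and only if $\Pi_k\to\infty$ almost surely.
\item[(ii)] If $a_k\to\infty$ and $\Pr(|\Pi_k-a_k|>\epsilon a_k)=o(1/a_k)$ for each $\epsilon>0$, then $a_k\underline R(k)\to2$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the event $\Pi_k\ge B$ we have $\min_{l\le k}M_1(x^l)^2\le B^{-1}\sum_l\pi_lM_1(x^l)^2$. On its complement we use $M_1^2\le2N\Delta$. With \eqref{main}, this gives the upper bound.

For the lower bound, put $\gamma_\omega^2=2/J$ if the history $\omega$ contains fewer than $J$ hits, and $\gamma_\omega=0$ otherwise. Then \eqref{budget} holds. On the problem of Lemma \ref{lem:qp} we have $\min_{l\le k}M_1(x^l)^2\ge2/J$ unless there are at least $J$ hits among the first $k$ steps. Consider
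\[
X=\sum_{l=0}^{k-1}\big(1_{\{\text{step }l\text{ is a hit}\}}-\pi_l\big)\,1_{\{\Pi_l\le B\}}.
\]
Its terms are martingale differences, so $E[X^2]\le E\big[\sum_l\pi_l1_{\{\Pi_l\le B\}}\big]\le B$. If $\Pi_k\le B$ and there are at least $J$ hits, then $X\ge J-B$. By Chebyshev's inequality this event has probability at most $B/(J-B)^2$. Letting $\delta\to0$ proves \eqref{twosided}.

(i) If $\Pi_k\to\infty$ almost surely, let $k\to\infty$ and then $B\to\infty$ in the upper bound. Otherwise there is a $B$ with $\Pr(\sup_k\Pi_k\le B)>0$. For a large fixed $J$, the lower bound then stays above a positive constant for all $k$.

(ii) Take $B=(1-\epsilon)a_k$ in the upper bound. Take $B=(1+\epsilon)a_k$ and $J=\lceil(1+2\epsilon)a_k\rceil$ in the lower bound. Then let $k\to\infty$ and $\epsilon\to0$.
\end{proof}

Theorems \ref{th:exact} and \ref{th:general} concern guarantees in terms of the constants $L_i$ and $\Delta$ alone. A rule with bounded $\Pi_k$ may still converge on a given problem, at a speed that depends on the coupling between the blocks.

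\section{Minimization with bounded coupling between the blocks}

The problems of Lemma \ref{lem:qp} have very large mixed derivatives. In this section we exclude them and study the most common dependent rule. We add the following assumption.

\begin{assumption}\label{as2}
There is $\Lambda\ge1$ such that, for all $i\ne j$,
\[
\norm{\nabla_if(x+U_js)-\nabla_if(x)}\le\Lambda\sqrt{L_iL_j}\,\norm{s}\qquad\forall x\in\mathbb{R}^n,\ s\in\mathbb{R}^{n_j}.
\]
\end{assumption}

The 2-block Lipschitz condition of \cite[Section 3]{PN}, with constants $L_{ij}$, implies this with $\Lambda=\max\{1,\max_{i\ne j}L_{ij}/\sqrt{L_iL_j}\}$. For convex $f$, Assumption \ref{as1} implies it with $\Lambda=1$. Indeed, $g(y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ is then nonnegative, so at $y=x+U_js$ we get $\norm{\nabla_ig(y)}^2\le2L_ig(y)\le L_iL_j\norm{s}^2$. We again normalize $L_i=1$.

\subsection{Convergence of Algorithm (G-RCD) without replacement}

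Fix $1\le b\le N$. In \emph{sampling without replacement with batch size $b$}, the tuples $(i_{qb},\dots,i_{qb+b-1})$ for $q\ge0$ are independent, and each is uniform among the ordered tuples of distinct blocks. The case $b=1$ is independent sampling and $b=N$ gives random permutations. We put
\begin{equation}\label{m}
m=\min\big\{b,\ \lceil(N/\Lambda^2)^{1/3}\rceil\big\}.
\end{equation}
The next theorem shows that the first $m$ steps of each batch are as good as independent ones.

\begin{theorem}\label{th:batch}
Under Assumptions \ref{as1} and \ref{as2}, sampling without replacement with batch size $b$ gives
\[
\min_{0\le l\le k}E\big[M_1(x^l)^2\big]\le\frac{10\,Nb\,\Delta}{m(k+1)}\qquad\forall k\ge0.
\]
\end{theorem}

\begin{proof}
If $i\ne i_l$, then $\norm{d_i(x^{l+1})-d_i(x^l)}\le\Lambda t_l$, by Assumption \ref{as2} and nonexpansiveness of the proximal map. If $i=i_l$, then $\norm{d_i(x^{l+1})}\le2t_l$ by Lemma \ref{lem:descent}.

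Let $l=qb+r$ with $0\le r<m$. Each of the $r$ blocks already drawn in the current batch therefore satisfies
\[
\norm{d_i(x^l)}^2\le\Big(2\Lambda\sum_{r'<r}t_{qb+r'}\Big)^2\le4\Lambda^2r\sum_{r'<m}t_{qb+r'}^2.
\]
The index $i_l$ is uniform on the other $N-r$ blocks. Hence
\[
M_1(x^l)^2\le(N-r)\,E[t_l^2\mid\xi^{l-1}]+4\Lambda^2r^2\sum_{r'<m}t_{qb+r'}^2.
\]
By \eqref{m} we have $\Lambda^2\sum_{r<m}r^2\le\Lambda^2(m-1)^3\le N$. Taking expectations and summing over $r<m$ and over all batches gives
\[
\sum_{q\ge0}\sum_{r<m}E\big[M_1(x^{qb+r})^2\big]\le5N\sum_{l\ge0}E[t_l^2]\le10N\Delta.
\]
At least $m(k+1)/b$ of the indices $l\le k$ appear on the left.
\end{proof}

\subsection{A matching lower bound for smooth objective functions}

We now show that the remaining steps of a batch can be wasted, even when $h=0$. During the first $m$ steps, the objective marks the blocks that are drawn. These blocks cannot return before the batch ends. The next $m$ steps build up a gradient of order $\Lambda m$ in each marked block, and the last $m$ steps remove it. In between, the steps are almost zero while the squared gradient norm is of order $\Lambda^2m^3\ge N$.

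The construction uses two known devices. One is a function of one variable that interpolates prescribed slopes, as in \cite{CGT}. The other is the classical logarithmic mechanism by which a mixed derivative can be much larger than the pure ones, see \cite{dLM}.

\begin{theorem}\label{th:batchlower}
There is an absolute constant $c>0$ with the following property. Let $1\le b\le N$, $\Lambda\ge1$ and $k+1\ge N^2e^\Lambda$. Then there is a function $f$, bounded below and satisfying Assumptions \ref{as1}(i) and \ref{as2} with $L_i=1$, such that for $h=0$ and $x^0=0$ we have $\Delta>0$ and
\[
\min_{0\le l\le k}\norm{\nabla f(x^l)}^2\ge\frac{c\,Nb\,\Delta}{m(k+1)}
\]
for every outcome of sampling without replacement with batch size $b$.
\end{theorem}

\begin{proof}
Let $Q=\lceil(k+1)/b\rceil$. Call a step $l=qb+r$, with $0\le r<b$, \emph{fast} if $q<Q$ and either $r<2m$ or $r\ge b-m$. The set $\Phi$ of fast steps contains $0$ and has at most $3mQ$ elements.

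\emph{The clock.} For $l\ge0$ put $\theta_l=(4/5)^{\operatorname{dist}(l,\Phi)}$ and $Z_l=\sum_{l'<l}\theta_{l'}$. Then
\[
\tfrac45\le\theta_{l+1}/\theta_l\le\tfrac54,\qquad \sum_l\theta_l^2\le\tfrac{41}{9}|\Phi|,
\]
and $Z_l$ increases to a finite limit $Z_\infty$. If $l\in\Phi$, then $|Z_l-Z_{l'}|\ge4/5$ for all $l'\ne l$.

Define $\varphi$ by $\varphi(0)=0$ and the following continuous derivative. It equals $-\theta_l$ at $Z_l$ and is affine between consecutive points $Z_l$. It equals $-1$ on $(-\infty,0]$ and $0$ on $[Z_\infty,\infty)$. Then $\varphi'$ is $\frac14$-Lipschitz and
\[
\inf\varphi=-\tfrac12\sum_l\theta_l(\theta_l+\theta_{l+1})\ge-\tfrac98\sum_l\theta_l^2\ge-18mQ.
\]
We place a variable $z_i$ in each block $i$ and put $Z=\sum_iz_i$.

If $b\le3m$, we take $f=\varphi(Z)$. Every step $l\le k$ is then fast, $Z=Z_l$ at $x^l$, and $\norm{\nabla f(x^l)}^2=N$. Also $\Delta\le18mQ\le36m(k+1)/b$, which settles this case. From now on $b>3m$, so that $\Lambda^2m^3\ge N$ by \eqref{m}.

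\emph{The function.} In block $i$ we place further variables $a_{q,i}$ and $u_{q,T,i}$, for all $0\le q<Q$ and all $T\subseteq[N]$ with $|T|=m$. Put
\[
a_q=(a_{q,i})_{i\in[N]},\quad \bar a_q=\sum_ia_{q,i},\quad W_{q,T}=\sum_{i\notin T}u_{q,T,i},\quad V_{q,T}=\sum_{i\in T}u_{q,T,i}.
\]
We regard $W$ and $V$ as vectors indexed by $(q,T)$. For $0\le r\le b$ let
\[
\nu_r=\min\big\{\max\{r-m,0\},\ m,\ b-r\big\}.
\]
Thus $\nu_r=0$ for $r\le m$, $\nu_r=m$ for $2m\le r\le b-m$, and $\nu_b=0$. The increments $\nu_{r+1}-\nu_r$ lie in $\{0,\pm1\}$ and are nonzero only at fast steps with $r\ge m$.

Fix a smooth even function $\chi:\mathbb{R}\to[0,1]$ that equals $1$ near $0$ and vanishes outside $(-1/3,1/3)$. For a constant $\eta\in(0,1]$ chosen below, let $f=\varphi(Z)+f_1+f_2+f_3$, where
\begin{align*}
f_1&=-\eta\sum_{q<Q}\sum_{r<m}\chi(Z-Z_{qb+r})\sin(\bar a_q-\eta r),\\
f_2&=-\eta^3\sum_{q,T}\sum_{r<b}(\nu_{r+1}-\nu_r)\,\chi(Z-Z_{qb+r})\,\chi\big(\norm{a_q/\eta-\mathbf{1}_T}\big)\sin(W_{q,T}-\eta^3\nu_r),\\
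f_3&=-\frac1{32}\langle W,V\rangle\,\kappa\big(\norm{W}^2+\norm{V}^2\big),\qquad \kappa(y)=\ln\frac{m^2e^\Lambda+y}{m^2+y}.
\end{align*}

\emph{The Lipschitz constants.} The points $Z_l$ with $l\in\Phi$ are at least $4/5$ apart, and distinct vectors $\mathbf{1}_T$ are at least $\sqrt2$ apart. So near any point at most one term of $f_1$ and one term of $f_2$ are nonzero.

A term of $f_1$ is $\eta$ times a function of $(Z,\bar a_q)$. A term of $f_2$ is $\eta^3$ times a function of $(Z,a_q/\eta,W_{q,T})$. The Hessians of these functions are bounded by an absolute constant. For the radial factor this holds in every dimension, because $\chi$ is constant near $0$. Restricted to one block, the two linear maps have norms at most $1$ and $1/\eta$, respectively. Hence $\norm{\nabla^2_{ij}(f_1+f_2)}$ is at most an absolute constant times $\eta$, for all $i$ and $j$. We fix an absolute $\eta$ that makes this bound at most $1/4$.

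For $f_3$, write $\zeta=(W,V)$, $y=\norm{\zeta}^2$ and $\psi=\langle W,V\rangle$. Then $|\psi|\le y/2$, $\norm{\nabla\psi}=\norm{\zeta}$ and $\norm{\nabla^2\psi}=1$. Also $0\le\kappa\le\Lambda$, $|y\kappa'|\le1$ and $|y^2\kappa''|\le1$. The Hessian of $\psi\,\kappa(y)$ with respect to $\zeta$ is
\[
\kappa\nabla^2\psi+2\kappa'\big(\nabla\psi\,\zeta^T+\zeta\,\nabla\psi^T\big)+2\psi\kappa'I+4\psi\kappa''\zeta\zeta^T.
\]
The last three terms have norms at most $4$, $1$ and $2$.

Each block enters exactly one of $W_{q,T}$ and $V_{q,T}$. So the map from a block to $\zeta$ has norm $1$, and $\psi$ is affine in each block. It follows that $\norm{\nabla^2_{ii}f_3}\le7/32$ and $\norm{\nabla^2_{ij}f_3}\le(7+\Lambda)/32$. Adding the contributions of $\varphi$ and $f_1+f_2$, the block constants of $f$ are less than $1$. Its cross constants are at most $\frac12+(7+\Lambda)/32\le\Lambda$.

\emph{The initial gap.} We have $f(0)=0$ and $|f_1|,|f_2|\le1$. Since $y\kappa(y)\le m^2e^\Lambda$, also $|f_3|\le m^2e^\Lambda$. Using $k+1\ge bme^\Lambda$, we obtain
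\begin{equation}\label{gap}
\Delta\le18mQ+2+m^2e^\Lambda\le\frac{39\,m(k+1)}{b}.
\end{equation}

\emph{The iterates.} Let $T_q$ be the set of the first $m$ blocks of batch $q$. We claim that at $x^l$, for $l=qb+r$ with $q<Q$ and $0\le r<b$, the following relations hold:
\begin{itemize}
\item $Z=Z_l$ and $V=0$;
\item $a_q/\eta$ is the indicator of the first $\min\{r,m\}$ blocks of batch $q$, and $a_{q'}=0$ for $q'>q$;
\item $W_{q,T_q}=\eta^3\nu_r$, and all other entries of $W$ are zero.
\end{itemize}
They hold at $l=0$. Near a point that satisfies them, every term of $f_1$ and $f_2$ either vanishes identically or has all its factors $\chi$ equal to $1$. In the latter case the argument of its sine is zero at the point. Since $V=0$, we also have $\nabla_Wf_3=0$. The only partial derivatives of $f$ that can be nonzero are therefore
\begin{align*}
\partial f/\partial z_i&=-\theta_l&&\text{for all } i,\\
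\partial f/\partial a_{q,i}&=-\eta&&\text{for all } i,\text{ if } r<m,\\
\partial f/\partial u_{q,T_q,i}&=-\eta^3(\nu_{r+1}-\nu_r)&&\text{for } i\notin T_q,\\
\partial f/\partial u_{q,T_q,i}&=-\tfrac1{32}\eta^3\nu_r\,\kappa(\eta^6\nu_r^2)&&\text{for } i\in T_q.
\end{align*}
The last line never affects a step. Indeed, $\nu_r=0$ if $r<m$, and $i_l\notin T_q$ if $r\ge m$. The first three lines show that the step in block $i_l$ produces the relations for $l+1$. At the end of a batch we use $\nu_b=0$. This proves the claim.

If $l\le k$ is fast, the first line gives $\norm{\nabla f(x^l)}^2\ge N$. Otherwise $\nu_r=m$. The function $\kappa$ is decreasing and $\kappa(m^2)=\ln\frac{e^\Lambda+1}{2}\ge\Lambda/2$, so the last line gives
\[
\norm{\nabla f(x^l)}^2\ge m\Big(\frac{\eta^3m\Lambda}{64}\Big)^2\ge\frac{\eta^6N}{64^2}.
\]
Together with \eqref{gap}, this proves the theorem with $c=\eta^6/(39\cdot64^2)$.
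\end{proof}

Setting $b=N$ in the last two theorems gives the following result.

\begin{corollary}\label{cor:perm}
Under Assumptions \ref{as1} and \ref{as2}, and for $k+1\ge N^2e^\Lambda$, the worst-case rate of random permutations is
\[
\frac{\min\{N^{5/3}\Lambda^{2/3},\,N^2\}\,\Delta}{k+1}
\]
up to an absolute factor. The same is true on the subclass with $h=0$.
\end{corollary}

The value $\Lambda=1$ is the one that convexity would supply. Thus the equivalence of random permutations and independent sampling in \cite{LS} fails for nonconvex problems by a factor of order $N^{2/3}$, even when all second derivatives obey the bounds of the convex case. More generally, sampling without replacement keeps the rate $O(N\Delta/k)$ exactly when $b=O\big(1+(N/\Lambda^2)^{1/3}\big)$.

\section{Comparison of sampling rules}\label{sec:rules}

We return to Assumption \ref{as1} alone and compute the exposure of several rules. Table \ref{tab} lists the limits given by Theorem \ref{th:general}. When the exposures are nonrandom, Theorem \ref{th:exact} gives the same limits for $kR(k)$.

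\begin{table}[ht]
\centering
\caption{Worst-case rates under Assumption \ref{as1}. ``No guarantee'' means that $\underline R(k)$ does not tend to zero.}\label{tab}
\begin{tabular}{|l|c|}
\hline
Sampling rule & $\lim_k k\,\underline R(k)$\\
\hline\hline
Independent and uniform & $2N$\\
Uniform, excluding the last block & $2(N-1)$\\
Uniform, excluding the last two blocks & no guarantee\\
Without replacement, batch size $b\ge2$ & $2N(N-1)b/(2N-1)$\\
Irreducible Markov chain with $\bar\pi>0$ & $2/\bar\pi$\\
Irreducible Markov chain with $\bar\pi=0$ & no guarantee\\
Any deterministic order & no guarantee\\
\hline
\end{tabular}
\end{table}

Independent uniform sampling has $\pi_l=1/N$. Therefore
\[
\frac{2N}{k+1+N}\le R(k)\le\frac{2N}{k+1},
\]
and the constant in \cite{PN} cannot be improved. Excluding the last block gives $\pi_l=1/(N-1)$ for $l\ge1$. No rule does better asymptotically. Indeed, $\Pi_k\le B:=(k+1)/(N-1)$ always holds, and \eqref{twosided} with $J=\lceil B+B^{2/3}\rceil$ gives $\liminf_kk\underline R(k)\ge2(N-1)$. Excluding the last two blocks gives $\pi_l=0$ for $l\ge2$, and hence $R(k)\ge1$ for all $k$.

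For sampling without replacement with $b\ge2$, the first two steps of each batch have exposures $1/N$ and $1/(N-1)$. All later steps of the batch have exposure zero. Random permutations thus have a rate close to $N^2\Delta/k$. Theorem \ref{th:batchlower} with $\Lambda=\sqrt N$ shows that, for large $k$, this order persists when $h=0$.

For an irreducible Markov chain with transition probabilities $P_{ji}$ and stationary law $\mu$, put
\[
\bar\pi=\sum_j\mu_j\min_{i\ne j}P_{ji}.
\]
The probability that $\Pi_k/k$ deviates from $\bar\pi$ by a fixed amount decays exponentially, by the standard large deviation bound for finite chains. So Theorem \ref{th:general}(ii) applies when $\bar\pi>0$, while $\pi_l=0$ for all $l\ge1$ when $\bar\pi=0$. In particular, the simple random walk on a connected graph has a guarantee if and only if some vertex is adjacent to all the others. Fast mixing is not enough.

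A deterministic order has $\pi_l=0$ at every step. If step $l$ is replaced, independently and with probability $\epsilon_l$, by a uniform draw, then $\pi_l=\epsilon_l/N$. A guarantee is restored exactly when $\sum_l\epsilon_l=\infty$.

We conclude that a guarantee in terms of the block constants does not require independence. It requires steps at which every block other than the last one has a chance of being drawn, and $\Pi_k$ measures the total effect of those steps. Our lower bounds use blocks of large dimension, exponential in $k$ in Lemma \ref{lem:qp}. We have not determined the rates for scalar blocks, nor the rate of a general rule under Assumption \ref{as2}.

\end{document}
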